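\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\F}{{\mathcal{F}}}
\newcommand{\one}{{\mathbf{1}}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Monotone Smoothing Splines Using MIMO Linear Systems]
{Monotone Smoothing Splines Using MIMO Linear Systems:\\
At Most $n/2$ Critical Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone smoothing splines are studied for an arbitrary linear time-invariant
system with $n$ states and any number of inputs and outputs.
The known discretization theory assumes a strictly feasible trajectory,
which need not exist when there are several outputs.
We prove that, except at no more than $n/2$ critical values of the horizon,
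there is one analytic trajectory along which every output that is not forced
to be constant has a positive derivative on the whole interval.
This is a case of a general theorem: under any time-invariant convex constraint
on the state and the input, a relative Slater condition holds at every feasible
horizon, with at most $\lceil n/2\rceil$ exceptions. Both bounds are sharp.
At a noncritical horizon, and with at least two data points, a finite quadratic
program gives a curve that is monotone on the whole interval and whose cost is
within $O(h)$ of the optimum over all $L^2$ inputs, where $h$ is the grid size.
For rational systems, the critical horizons of the monotonicity constraint are
computable. An example shows that at a critical horizon, monotone curves with
piecewise continuous inputs may fail to approach the optimal cost.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{control theoretic spline} fits data by the output of a linear system,
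with a penalty on the energy of the input~\cite{SEM,EMbook}.
A \emph{monotone} spline must in addition be nondecreasing at every time of an
interval $[0,T]$. For the double integrator this problem is solved
in~\cite{EM03}; see also~\cite{Maad}.
Nagahara and Martin~\cite{NM} treated general single-input single-output systems.
They fixed a finite-dimensional space of inputs, imposed the constraint with a
margin on a grid, and proved convergence of the cost under a Lipschitz condition
and the assumption that a strictly feasible point exists.
They left two problems open: to estimate the discretization error, and to
construct monotone splines for multi-input multi-output (MIMO) systems.

With several outputs, the obstacle is strict feasibility, that is, Slater's
condition. Interiority hypotheses of this kind are standard in convex optimal
control~\cite{Roc72,HM}. They are usually assumed, or replaced by structural
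conditions such as an inward pointing velocity~\cite{Soner} or right
invertibility~\cite{HC}. In finite dimensions there is a general remedy, facial
reduction~\cite{BW}: one finds the inequalities that are forced to be equalities,
and the others can then be satisfied strictly.
In continuous time, however, each output carries a continuum of inequalities.
The forced equalities can hold on a complicated set of times, and then there is
no time-invariant reduced problem to discretize.

We prove that this happens only for finitely many horizons $T$.
Consider any linear time-invariant system with $n$ states, a free initial state,
and a constraint $(x(t),u(t))\in K$ with $K$ convex.
There are at most $\lceil n/2\rceil$ \emph{critical horizons}, and at most
$\lfloor n/2\rfloor$ if $K$ is a cone. At every other feasible horizon, all the
forced equalities are described by one affine subspace that does not depend on
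time. Moreover, exponential polynomial trajectories that are strictly feasible
relative to this subspace are dense among all feasible trajectories
(Theorem~\ref{thm:main}). No controllability, invertibility, relative degree or
rank condition is needed, and the bound does not depend on the number of
constraints. The key step is a unique continuation property
(Proposition~\ref{prop:rank}), which spreads a forced equality from a subinterval
to the whole interval.

We then answer both questions of~\cite{NM} at every noncritical horizon, for two
or more data points. A finite quadratic program always produces a monotone curve,
and its cost exceeds the true optimum by $O(h)$ (Theorem~\ref{thm:rate}).
We also give an algebraic test for the outputs that are forced to be constant on
long horizons (Theorem~\ref{thm:modes}), and polynomial certificates for such
outputs at each noncritical horizon (Theorem~\ref{thm:cert}).
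The certificates yield a continuous-time counterpart of Tucker's strict
complementarity theorem~\cite{Tucker}. They also make the critical horizons of
the spline problem computable for rational systems.
The test is related to the eigenvector criteria for convex processes~\cite{AFO}
and for linear loops~\cite{Tiwari}. For the existence of infinite runs under
polyhedral constraints in discrete time, see the recent work~\cite{Loops}.
We are not aware of an earlier bound on the number of exceptional horizons.

Section~\ref{sec:problem} states the spline problem.
Section~\ref{sec:critical} contains the main theorem.
Section~\ref{sec:disc} treats discretization, and Section~\ref{sec:computing}
shows how to find the critical horizons.
Sections~\ref{sec:examples} and~\ref{sec:conclusion} give examples and conclusions.

\subsection*{Notation}
The relations $\succeq$ and $\succ$ are componentwise, $\one$ is a vector of ones,
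$|\cdot|$ is the Euclidean norm, and $D=\dd/\dd t$.
For a set $Z$ of indices, $y_Z$ is the corresponding subvector of $y$.
Cones are convex and contain the origin, but need not be closed.
The dual cone of $K$ is $K^\ast=\{\nu:\nu^\top k\ge0\text{ for all }k\in K\}$.
An \emph{exponential polynomial} is a real function that is a finite sum of terms
$ct^ke^{\sigma t}$ with complex $c$ and $\sigma$.

\section{Monotone Smoothing Splines for MIMO Systems}
\label{sec:problem}

Throughout the paper, we consider the system
\begin{equation}
 \dot x=Ax+Bu,\quad y=Cx,\qquad x(t)\in\re^n,~u(t)\in\re^q,~y(t)\in\re^p.
 \label{eq:sys}
\end{equation}
A \emph{trajectory} on $[0,T]$ is a solution $\xi=(x,u)$ with $u\in L^2$ and
arbitrary $x(0)$. Trajectories are normed by $|x(0)|+\|u\|_{L^2}$.

\begin{prob}
\label{prob:spline}
Let $m\ge2$ and $0<t_1<\dots<t_m=T$. Given data $\alpha_i\in\re^p$ and weights
$\lambda,w_i>0$, find a trajectory that minimizes
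\[
 J(\xi):=\lambda\int_0^T|u(t)|^2\dd t+\sum_{i=1}^m w_i|y(t_i)-\alpha_i|^2
\]
subject to $\dot y(t)\succeq0$ for almost every $t\in[0,T]$.
\end{prob}

A trajectory that satisfies this constraint is called \emph{monotone}.

\begin{prop}
\label{prop:exist}
Problem~\ref{prob:spline} has a solution $\xi^\ast$, and every monotone
trajectory $\xi$ satisfies
\begin{equation}
 \lambda\|u-u^\ast\|_{L^2}^2+\sum_{i=1}^m w_i|y(t_i)-y^\ast(t_i)|^2
 \le J(\xi)-J(\xi^\ast).
 \label{eq:growth}
\end{equation}
\end{prop}

\begin{proof}
The zero trajectory is monotone. Along a minimizing sequence, $u$ is bounded in
$L^2$, and $y(t_1)$ and $y(t_m)$ are bounded. By monotonicity, $y$ is bounded on
$[t_1,t_m]$, and hence so is $Ce^{At}x(0)$. We may take $x(0)$ orthogonal to the
unobservable subspace, and then $x(0)$ is bounded. The monotone trajectories form
a closed convex set, so a weak limit point is a solution.
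Expanding $J$ at $\xi^\ast$ and using $J'(\xi^\ast)(\xi-\xi^\ast)\ge0$
gives~\eqref{eq:growth}.
\end{proof}

\begin{rem}
In~\cite{NM} the input is sought in the span of the $m$ kernel functions of the
unconstrained problem, and convergence is proved to the optimum in that span.
Here $\xi^\ast$ is the optimum over all $L^2$ inputs.
\end{rem}

\section{Critical Horizons and Strict Feasibility}
\label{sec:critical}

\subsection{Convex constraints}
Let $K\subseteq\re^n\times\re^q$ be any convex set, and put
\[
 \F_T:=\{\text{trajectories }\xi\text{ on }[0,T]:~\xi(t)\in K\text{ a.e.}\}.
\]
Let $L_T$ be the smallest affine subspace in which every $\xi\in\F_T$ takes its
values almost everywhere, with $L_T=\emptyset$ if $\F_T=\emptyset$.
If $T<T'$, then $[0,T']$ is covered by finitely many intervals of length $T$, so
$L_{T'}\subseteq L_T$ by time invariance.

We call $T>0$ \emph{critical} if the map $T\mapsto L_T$ is not constant in any
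neighborhood of $T$. We call $\xi\in\F_T$ \emph{strict} if its input is continuous
and, for every $t\in[0,T]$, the point $\xi(t)$ lies in the interior of $K\cap L_T$
relative to $L_T$.

\begin{thm}
\label{thm:main}
Let $A$, $B$ and the convex set $K$ be arbitrary.
\begin{enumerate}
\item[(i)] There are at most $\lceil n/2\rceil$ critical horizons, and at most
$\lfloor n/2\rfloor$ if $K$ is a cone.
\item[(ii)] If $T$ is not critical, then the strict trajectories whose components
are exponential polynomials are dense in $\F_T$. In particular, such a trajectory
exists if $\F_T\ne\emptyset$.
\end{enumerate}
\end{thm}

The definition of $L_T$ records only that each direction is used at \emph{some}
time. Part~(ii) asserts that there is room in all these directions at
\emph{every} time. We pass from one to the other by the following proposition.
Its proof iterates the familiar fact that a triangular matrix with nonzero
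diagonal has full rank.

\begin{prop}
\label{prop:rank}
Let $0<a<b$. Let $\psi:\re\to\re^n$ and $x:[0,b]\to\re^n$ be continuous, with
$\psi=0$ outside $(0,a)$. Suppose that $Q(s,t):=\psi(s)^\top x(t)$ satisfies
\begin{equation}
 Q(s+r,t+r)\ge Q(s,t)\qquad(s\in\re,~0\le t\le t+r\le b).
 \label{eq:diag}
\end{equation}
Then $Q\equiv0$.
\end{prop}

\begin{proof}
Put $d:=b-a$, and let $0<s<a$. If $t\ge s$, then $Q(s,t)\ge Q(0,t-s)=0$.
If $t-s\le d$, then $Q(s,t)\le Q(a,t+a-s)=0$. Hence
\begin{equation}
 Q(s,t)>0~\Rightarrow~t-s>d,\qquad Q(s,t)<0~\Rightarrow~t-s<0.
 \label{eq:signs}
\end{equation}

Suppose that $Q(s_0,t_0)>0$. By continuity we may assume $t_0<b$.
Choose $\epsilon\in(0,1)$ and $\delta\in(0,d)$ with $t_0+\epsilon a+\delta<b$, and
put $r_k:=\epsilon^{n-k}\delta$ for $k=0,\dots,n$. Call $(s,t)$ \emph{good} if
\[
 Q(s,t)>0\quad\text{and}\quad t\le t_0+\epsilon(s-s_0).
\]
The point $(s_0,t_0)$ is good. Every good point has $0<s<a$, and therefore
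$t+\delta<b$.

For a good point $(s,t)$, consider the matrix
$\bigl[Q(s+r_k,t+r_l)\bigr]_{k,l=0}^n$.
It has order $n+1$ and rank at most $n$, and its diagonal is positive
by~\eqref{eq:diag}. Thus it is not upper triangular, so
$Q(s+r_k,t+r_l)\ne0$ for some $k>l$. By~\eqref{eq:signs},
\[
 (t+r_l)-(s+r_k)>d-\delta>0,
\]
and so this entry is positive, again by~\eqref{eq:signs}.
Since $r_l\le\epsilon r_k$, the point $(s+r_k,t+r_l)$ is good.
Each repetition of this step increases $s$ by at least $\epsilon^n\delta$, which
contradicts $s<a$. Hence $Q\le0$.

The pair $-\psi(a-\cdot)$, $x(b-\cdot)$ also satisfies the hypotheses.
Applying the same conclusion to it gives $Q\ge0$.
\end{proof}

\begin{prop}
\label{prop:drop}
Let $K$ be a cone with nonempty interior, and let $T<T'$. Suppose that no
trajectory with continuous input stays in $\inter K$ throughout $[0,T]$.
Then the states of all trajectories in $\F_{T'}$ lie, at all times, in one
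subspace of $\re^n$ of codimension at least two.
\end{prop}

\begin{proof}
The continuous functions $[0,T]\to\inter K$ form a nonempty open convex set,
disjoint from the subspace of trajectories with continuous input.
By the Hahn--Banach theorem, there is a vector measure $\mu$ on $[0,T]$ that
annihilates this subspace and is positive on this set.
By continuity, $\mu$ is nonnegative on continuous $K$-valued functions.

Fix $a\in(T,T')$ and a smooth probability density $\varphi$ supported in
$(0,a-T)$. Define
\[
 \nu(s)=(\nu_x(s),\nu_u(s)):=\int\varphi(s-t)\,\dd\mu(t).
\]
This function is smooth, is supported in $(0,a)$, and takes values in $K^\ast$.
It is not zero, since $k^\top\int\nu=k^\top\mu([0,T])>0$ for $k\in\inter K$.
By time invariance, $\int_0^a\nu^\top\xi=0$ for every trajectory $\xi$ on $[0,a]$
with continuous input.

Let $\psi$ solve $\dot\psi=-A^\top\psi+\nu_x$ on $\re$ with $\psi(a)=0$.
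Integration by parts gives
\[
 0=\int_0^a\nu^\top\xi=-\psi(0)^\top x(0)+\int_0^a(\nu_u-B^\top\psi)^\top u .
\]
As $x(0)$ and $u$ are arbitrary, $\psi(0)=0$ and $\nu_u=B^\top\psi$.
Thus $\psi$ vanishes outside $(0,a)$, and
\begin{equation}
 \nu=(\dot\psi+A^\top\psi,\;B^\top\psi).
 \label{eq:nu}
\end{equation}
For $\xi=(x,u)\in\F_{T'}$ it follows that
\[
 \frac{\dd}{\dd r}\,\psi(s+r)^\top x(t+r)=\nu(s+r)^\top\xi(t+r)\ge0
 \quad\text{for a.e. }r.
\]
Proposition~\ref{prop:rank}, with $b=T'$, shows that every $x(t)$ is orthogonal to
the span of all the values of $\psi$.

This span is not zero, by~\eqref{eq:nu}. Suppose that it is a line, so that
$\psi=fe$ with a scalar function $f$ and a vector $e\neq0$.
After changing the sign of $e$ if necessary, there is a maximal open interval on
which $f>0$. On this interval,
\[
 (\dot f/f)\,(e,0)+(A^\top e,B^\top e)\in K^\ast .
\]
The interval is bounded and $\log f\to-\infty$ at both of its ends, so $\dot f/f$
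is unbounded both above and below. Since $K^\ast$ is a closed cone, we obtain
$\pm(e,0)\in K^\ast$. This is impossible because $K$ has an interior point.
Hence the span has dimension at least two.
\end{proof}

We use a standard reduction from geometric control theory~\cite{TSH}.
Let $\pi(x,u):=x$. Call a linear subspace $L\subseteq\re^n\times\re^q$
\emph{invariant} if $Ax+Bu\in\pi L$ for all $(x,u)\in L$.
Put $V:=\pi L$ and $U:=\{v:(0,v)\in L\}$. There is a unique linear map
$G:V\to U^\perp$ such that $L=\{(x,Gx+v):x\in V,\ v\in U\}$.
If $L$ is invariant, the trajectories with values in $L$ are exactly those of the
\emph{reduced system}
\begin{equation}
 \dot x=\hat Ax+Bv,\quad u=Gx+v,\qquad \hat A:=A+BG,
 \label{eq:reduced}
\end{equation}
which has state space $V$ and a free input $v(t)\in U$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $K$ be a cone, so that $L_T$ is a linear subspace.
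Each $\xi\in\F_T$ has $x(t)\in\pi L_T$ for all $t$, and hence
$Ax+Bu\in\pi L_T$ almost everywhere. By minimality, $L_T$ is invariant.
Minimality also shows that $K\cap L_T$ spans $L_T$, so it has interior points
relative to $L_T$. Proposition~\ref{prop:drop} therefore applies to the reduced
system on $L_T$ with the cone $K\cap L_T$.

(i) The subspaces $L_T$ form a decreasing chain. Thus there are finitely many
critical horizons, and $L_T$ is constant on each of the open intervals into which
they divide $(0,\infty)$. Let $L\supsetneq L'$ be the values on two adjacent
intervals, and take $T<T'$ in the second interval.
Suppose that a trajectory with continuous input stayed in the interior of
$K\cap L$, relative to $L$, throughout $[0,T]$. We could add to it a small multiple
of a smooth trajectory of~\eqref{eq:reduced} starting at any point of $L$, and
remain in $\F_T$. This would give $L'=L$, which is false.
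Proposition~\ref{prop:drop} now gives $\dim\pi L'\le\dim\pi L-2$.
Hence there are at most $\lfloor n/2\rfloor$ critical horizons.

(ii) Take $T'>T$ with $L_{T'}=L_T$. Passing to the reduced system, we may assume
that $L_T$ is the whole space. The conclusion of Proposition~\ref{prop:drop} then
fails, so a strict trajectory $\bar\xi$ exists on $[0,T]$.
By the Weierstrass theorem we may take its input to be a polynomial.

Let $\xi=(x,u)\in\F_T$, and let $(x_N,u_N)$ be its $N$-th Kantorovich
polynomial~\cite{Lorentz}. Each value of this polynomial is a convex combination
of averages of $\xi$ over subintervals, and so it lies in $\overline K$.
Moreover, $x_N\to x$ uniformly and $u_N\to u$ in $L^2$.
Let $\xi_N$ be the trajectory with input $u_N$ and initial state $x(0)$.
Then $\xi_N-(x_N,u_N)\to0$ uniformly.
The values of $\bar\xi$ form a compact subset of $\inter K$, and
$\overline K+\inter K\subseteq\inter K$. Hence, for each $\epsilon>0$, the
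trajectory $\xi_N+\epsilon\bar\xi$ is strict for all large $N$.
Its input in the reduced system is a polynomial, so its components in the
original coordinates are exponential polynomials. This proves~(ii).

For a general convex set $K$, add a state $\kappa$ with $\dot\kappa=0$ and use the
cone
\[
 \hat K:=\{(\kappa,\kappa k):\kappa>0,\ k\in K\}\cup\{0\}.
\]
Its nonzero feasible trajectories are $\kappa(1,\xi)$ with $\kappa>0$ and
$\xi\in\F_T$. The associated subspace is the span of $\{1\}\times L_T$, so the
critical horizons are unchanged. There are at most
$\lfloor(n+1)/2\rfloor=\lceil n/2\rceil$ of them.
For~(ii), approximate $(1,\xi)$ as above and divide each approximant by its first
component.
\end{proof}

\begin{rem}
Both bounds are sharp. Take $\lfloor n/2\rfloor$ oscillators
$\ddot y_j=-\omega_j^2y_j$ with distinct $\omega_j>0$, and require $\dot y_j\ge0$.
The $j$-th oscillator can be nonzero exactly when $T\le\pi/\omega_j$.
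For a convex set and odd $n$, add a state with $\dot x=u$ and the constraints
$u=1$, $0\le x\le c$, where $c>\max_j\pi/\omega_j$. Then $c$ is also critical.
\end{rem}

Theorem~\ref{thm:main} also covers prescribed boundary or interpolation data, and
it gives a Weierstrass theorem that preserves arbitrary convex constraints.

\begin{cor}
\label{cor:data}
Let $K$ be convex.
\begin{enumerate}
\item[(i)] Let $T$ be noncritical, and let $\Lambda$ be a continuous linear map
from trajectories to $\re^N$, such as $\Lambda\xi=(x(0),x(T))$.
Every point in the relative interior of $\Lambda\F_T$ is the image of a strict
exponential polynomial trajectory.
\item[(ii)] Let $T$ be arbitrary and $\xi\in\F_T$. On every closed subinterval of
length less than $T$, the trajectory $\xi$ is a limit of exponential polynomial
trajectories that stay in $K$ on that subinterval.
\end{enumerate}
\end{cor}

\begin{proof}
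The images of the strict exponential polynomial trajectories form a dense convex
subset of $\Lambda\F_T$. Convex subsets of $\re^N$ with the same closure have the
same relative interior~\cite[Section~6]{Roc70}, which gives~(i).
For~(ii), enlarge the subinterval so that its length is noncritical.
\end{proof}

\subsection{Monotone outputs}
From now on, $K$ is the cone $\{(x,u):C(Ax+Bu)\succeq0\}$, so that $\F_T$ is the
set of monotone trajectories. An output $y_j$ is \emph{frozen} at the horizon $T$
if it is constant along every $\xi\in\F_T$.
Let $Z_T$ be the set of indices of the frozen outputs, and define
\[
 T_j:=\sup\{T>0:j\notin Z_T\}\in[0,\infty],\qquad\sup\emptyset:=0 .
\]
For $Z\subseteq\{1,\dots,p\}$, let $L(Z)$ be the largest invariant subspace of
\[
 L^0:=\{(x,u):(C(Ax+Bu))_Z=0\}.
\]
It is reached in finitely many steps by the recursion
\[
 L^{k+1}:=\{(x,u)\in L^k:Ax+Bu\in\pi L^k\}.
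\]

\begin{thm}
\label{thm:mono}
The critical horizons are exactly the finite positive numbers among
$T_1,\dots,T_p$, and there are at most $\min(p,\lfloor n/2\rfloor)$ of them.
If $T$ is not critical, then $L_T=L(Z_T)$, and there is an exponential polynomial
trajectory $\bar\xi$ such that, on the whole of $[0,T]$,
\begin{equation}
 \dot{\bar y}_j=0\quad(j\in Z_T),\qquad \dot{\bar y}_j\ge1\quad(j\notin Z_T).
 \label{eq:slater}
\end{equation}
\end{thm}

\begin{proof}
We have $j\in Z_T$ exactly when the functional $(C(Ax+Bu))_j$ vanishes on $L_T$.
Hence $Z_T$ is determined by $L_T$ and increases with $T$, and each finite
positive $T_j$ is critical.

Let $T$ be noncritical. For $j\notin Z_T$, this functional is nonzero on $L_T$ and
nonnegative on $K\cap L_T$, so it is positive along a strict trajectory.
Theorem~\ref{thm:main} and scaling give~\eqref{eq:slater}.
Since $L_T$ is invariant, $L_T\subseteq L(Z_T)$.
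Conversely, each point of $L(Z_T)$ is the initial point of a smooth trajectory in
$L(Z_T)$, which becomes monotone when a large multiple of $\bar\xi$ is added.
Thus $L_T=L(Z_T)$.

Finally, if $T$ differs from every $T_j$, then the frozen set is constant near $T$.
So the subspaces at nearby noncritical horizons on the two sides of $T$ coincide.
Since the chain of subspaces is monotone, $T$ is not critical.
\end{proof}

\begin{rem}
If the transfer matrix $C(sI-A)^{-1}B$ has full row rank, then
$\dot y=e^{\sigma t}\one$ is attainable for a suitable real $\sigma$.
In this case no output is frozen and there is no critical horizon.
\end{rem}

\section{Discretization Approach to MIMO Monotone Splines}
\label{sec:disc}

\subsection{Discretization}
Let $T$ be noncritical. We work with the reduced system~\eqref{eq:reduced} on
$L(Z_T)$, which contains all monotone trajectories and keeps the frozen outputs
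constant. Note that $|u|^2=|Gx|^2+|v|^2$.
If no output is frozen, then $G=0$ and $v=u$.

Take any grid $0=\tau_0<\dots<\tau_M=T$, with size $h:=\max_k(\tau_{k+1}-\tau_k)$.
Let $v=v_k$ on $[\tau_k,\tau_{k+1})$, and collect the unknowns in
\[
 \theta:=(x(0),v_0,\dots,v_{M-1})\in V\times U^M .
\]
Fix $\gamma$ such that $\|C\hat Ae^{\hat At}x\|_\infty\le\gamma\|x\|_\infty$ for
all $x\in V$ and $t\in[0,T]$.

\begin{prob}
\label{prob:qp}
Find $\theta$ that minimizes $J$ subject to
\begin{equation}
 \dot y_j(\tau_k+)\ge\gamma h\,\|\dot x(\tau_k+)\|_\infty
 \qquad(j\notin Z_T,~0\le k<M).
 \label{eq:qp}
\end{equation}
\end{prob}

Each constraint in~\eqref{eq:qp} amounts to $2n$ homogeneous linear inequalities
in $\theta$. The cost is a nonnegative convex quadratic function of $\theta$, whose
coefficients are given by matrix exponentials~\cite{VanLoan}.
Thus Problem~\ref{prob:qp} is a feasible convex quadratic program, and it has a
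solution. The use of a margin on the grid follows~\cite{NM}.

\begin{prop}
\label{prop:safe}
Every $\theta$ that satisfies~\eqref{eq:qp} gives a monotone trajectory.
\end{prop}

\begin{proof}
On $(\tau_k,\tau_{k+1})$ we have
$\ddot y(t)=C\hat Ae^{\hat A(t-\tau_k)}\dot x(\tau_k+)$.
Hence $\dot y_j$ differs from $\dot y_j(\tau_k+)$ by at most the right side
of~\eqref{eq:qp}.
\end{proof}

\subsection{Convergence analysis}
Let $v^\ast$ be the reduced input of a solution $\xi^\ast$ of
Problem~\ref{prob:spline}.

\begin{prop}
\label{prop:bounded}
If $T$ is not critical, then $v^\ast$ is essentially bounded.
\end{prop}

\begin{proof}
For almost every $t$, the polyhedron
$\{v\in U:C(\hat Ax^\ast(t)+Bv)\succeq0\}$ is nonempty.
Let $v^\circ(t)$ be its point of least norm, which is measurable in $t$.
By Hoffman's bound~\cite{Hoffman}, a solvable system $Fv\succeq b$ has a solution
with $|v|\le c_F|b|$, where $c_F$ depends only on $F$.
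Hence $|v^\circ(t)|\le H$ for some constant $H$.

For $R\ge2H$, put
\[
 S:=\{t:|v^\ast(t)|>R\},\qquad\beta:=\int_S|v^\ast|\le\|v^\ast\|_{L^1}.
\]
Replace $v^\ast$ by $v^\circ$ on $S$, keeping the initial state.
This lowers $\int|v|^2$ by at least $\frac34R\beta$.
With constants independent of $R$, the state moves by at most $c_1\beta$, and the
new output satisfies $\dot y\succeq-c_2\beta\one$.
By~\eqref{eq:slater}, adding $c_2\beta\bar\xi$ restores monotonicity.

The terms of $J$ other than $\lambda\int|v|^2$ depend only on the state, and $J$
is Lipschitz on bounded sets. The resulting cost is therefore at most
\[
 J(\xi^\ast)+\bigl(c_3-\tfrac34\lambda R\bigr)\beta .
\]
Optimality forces $\beta=0$ for large $R$.
\end{proof}

\begin{thm}
\label{thm:rate}
Consider Problem~\ref{prob:spline} for any system~\eqref{eq:sys} and any
noncritical $T$. There is a constant $c_0$, independent of the grid, such that
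every solution $\xi_h$ of Problem~\ref{prob:qp} is monotone on $[0,T]$ and
satisfies
\[
 \lambda\|u_h-u^\ast\|_{L^2}^2+\sum_{i=1}^m w_i|y_h(t_i)-y^\ast(t_i)|^2
 \le J(\xi_h)-J(\xi^\ast)\le c_0h .
\]
\end{thm}

\begin{proof}
By Propositions~\ref{prop:exist} and~\ref{prop:safe}, only the last inequality
remains to be proved.
For a trajectory $\xi$ of~\eqref{eq:reduced} with bounded input $v$, let $P\xi$ be
the trajectory with the same initial state whose input on each grid cell is the
average of $v$ over that cell.
The primitive of the difference of the two inputs is $O(h)$, so the states differ
by $O(h)$ uniformly. Consequently, the output derivative of $P\xi$ at $\tau_k+$
differs by $O(h)$ from the average of $\dot y$ over $[\tau_k,\tau_{k+1}]$.
Averaging does not increase $\int|v|^2$, so $J(P\xi)\le J(\xi)+O(h)$.

Apply this to $\bar\xi$ and, by Proposition~\ref{prop:bounded}, to $\xi^\ast$.
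We obtain $c>0$ such that, for every $\beta>0$, the trajectory
$\xi:=P\xi^\ast+\beta hP\bar\xi$ satisfies
\[
 \dot y_j(\tau_k+)\ge-ch+\beta h(1-ch)\quad(j\notin Z_T),\qquad
 \|\dot x(\tau_k+)\|_\infty\le c(1+\beta h).
\]
Take $\beta:=2c(1+2\gamma)$. If $h\le\min\{1/(2c),1/\beta\}$, then~\eqref{eq:qp}
holds for $\xi$, and $J(\xi_h)\le J(\xi)\le J(\xi^\ast)+O(h)$.
For larger $h$, use $J(\xi_h)\le J(0)$.
\end{proof}

\section{Computing Critical Horizons}
\label{sec:computing}

To set up Problem~\ref{prob:qp}, we must know the frozen set $Z_T$.
We use the elimination theorem~\cite[Chapter~6]{PW}.
For each nonempty $Z\subseteq\{1,\dots,p\}$, unimodular row operations give a
polynomial matrix $R_Z(s)$ with the following property: a smooth function $\zeta$
on an open interval equals $\dot y_Z$ for some smooth trajectory if and only if
$R_Z(D)\zeta=0$. If the system is rational, so is $R_Z$.

We say that $Z$ \emph{has a mode} if
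\[
 R_Z(\sigma)\zeta=0\quad\text{for some }\sigma\in\re\text{ and some vector }
 \zeta\succeq0,~\zeta\ne0 .
\]
Equivalently, $\dot y_Z=e^{\sigma t}\zeta$ is attainable.
By convention, the empty set has no mode.

\begin{prop}
\label{prop:frozen}
\begin{enumerate}
\item[(i)] Let $T$ be noncritical and $Z=Z_T$. Every smooth trajectory on $[0,T]$
with $\dot y_Z\succeq0$ has $\dot y_Z\equiv0$. In particular, $Z$ has no mode.
\item[(ii)] Let $Z\neq\emptyset$ have no mode. For each
$\sigma_0\in[-\infty,\infty]$, there is a polynomial row vector $c$ such that
$c(\sigma)R_Z(\sigma)\succ0$ for all real $\sigma$ near $\sigma_0$.
\end{enumerate}
\end{prop}

\begin{proof}
For~(i), add a large multiple of $\bar\xi$. The result is monotone, and $\dot y_Z$
is unchanged.

For~(ii), we use Gordan's theorem, which is valid over every ordered field: either
$cR\succ0$ for some $c$, or $R\zeta=0$ for some nonzero $\zeta\succeq0$.
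For finite $\sigma_0$, apply it to $R_Z(\sigma_0)$.
For $\sigma_0=\pm\infty$, apply it over the field of rational functions, ordered by
their signs near $\sigma_0$. The second alternative would give a mode by
evaluation near $\sigma_0$. In the first alternative, multiply $c$ by the square of
a common denominator.
\end{proof}

\begin{thm}
\label{thm:modes}
The set $\{j:T_j<\infty\}$ is the largest subset of $\{1,\dots,p\}$ that has no
mode. In particular, a smooth trajectory with $\dot y\succ0$ exists on every
horizon if and only if every nonempty subset has a mode.
\end{thm}

\begin{proof}
This set equals $Z_T$ for large $T$, so it has no mode by
Proposition~\ref{prop:frozen}(i). Conversely, let $Z\ne\emptyset$ have no mode.
We construct a positive weight that annihilates $\dot y_Z$ on a long interval.

By Proposition~\ref{prop:frozen}(ii) and the compactness of $[-\infty,\infty]$,
there are finitely many rows $r_i=c_iR_Z$ and a smooth partition of unity
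$\{\chi_i\}$ on $\re$ such that $r_i\succ0$ on the support of $\chi_i$.
We can arrange that, for some $S>0$, a single $\chi_i$ equals one on $[S,\infty)$,
and likewise on $(-\infty,-S]$.
For a large integer $N$ and $|t|<N$, put
\[
 g(t):=\Bigl(1-\frac{t^2}{N^2}\Bigr)^N,\qquad
 \sigma(t):=-\frac{\dot g(t)}{g(t)}=\frac1{1-t/N}-\frac1{1+t/N}.
\]
We have $D^k\sigma=O\bigl(N^{-k}(1+|\sigma|)^{k+1}\bigr)$ for each fixed $k$.
Leibniz's rule then gives, uniformly in $t$,
\begin{equation}
 (-D)^k\bigl[\chi_i(\sigma)g\bigr]
 =\Bigl(\chi_i(\sigma)\sigma^k+O\bigl(N^{-1}(1+|\sigma|)^k\bigr)\Bigr)g .
 \label{eq:wkb}
\end{equation}
Define $\nu:=\sum_i r_i(-D)^\top[\chi_i(\sigma)g]$.

Where $|\sigma|\le S$, \eqref{eq:wkb} gives
$\nu/g=\sum_i\chi_i(\sigma)r_i(\sigma)^\top+O(1/N)$, and the entries of the sum are
bounded below by a positive constant.
Where $|\sigma|>S$, only one index $i$ contributes. An entry of $r_i$ of degree $k$
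is there at least a positive constant times $(1+|\sigma|)^k$, while its error is
$O(N^{-1}(1+|\sigma|)^k)$.
Hence $\nu\succ0$ on $(-N,N)$ for large $N$.

When $N$ exceeds the degrees of the $r_i$, integration by parts has no boundary
terms, and
\[
 \int_{-N}^N\nu^\top\dot y_Z=\sum_i\int_{-N}^N\chi_i(\sigma)\,g\;r_i(D)\dot y_Z=0 .
\]
This holds for smooth trajectories, and by density for all trajectories.
Thus $T_j\le2N$ for $j\in Z$.
The last assertion follows from Theorem~\ref{thm:mono}.
\end{proof}

The next theorem supplies such a weight at every noncritical horizon.
It is strictly complementary to the trajectory in~\eqref{eq:slater}.

\begin{thm}
\label{thm:cert}
Let $T$ be noncritical, let $Z=Z_T\ne\emptyset$, and let $d$ be the degree of
$R_Z$. There is a polynomial vector $\phi$, divisible by $t^d(T-t)^d$, such that
\begin{equation}
 \nu:=R_Z(-D)^\top\phi\succ0\quad\text{on }(0,T).
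 \label{eq:cert}
\end{equation}
For this $\nu$, every trajectory satisfies $\int_0^T\nu^\top\dot y_Z=0$.
If the system and $T$ are rational, then $\phi$ can be chosen rational.
\end{thm}

\begin{proof}
The integral identity follows from the divisibility by integration by parts and
density. To construct $\phi$, we first fix its behavior at the two ends.

Proposition~\ref{prop:frozen} gives rows $r_\pm=c_\pm R_Z$ that are positive near
$\pm\infty$. Take $N>d+\max\deg c_\pm$ and $N':=N+d+1$.
Choose a polynomial vector $\phi_0$ with
\[
 \phi_0\equiv c_-(-D)^\top t^N \pmod{t^{N'}},\qquad
 \phi_0\equiv c_+(-D)^\top(T-t)^N \pmod{(T-t)^{N'}} .
\]
It is divisible by $t^d(T-t)^d$. Put $\nu_0:=R_Z(-D)^\top\phi_0$.
Then $\nu_0\equiv r_-(-D)^\top t^N$ modulo $t^{N+1}$.
Since $r_-\succ0$ near $-\infty$, the lowest order term of the $j$-th entry of
$\nu_0$ is a positive multiple of $t^{a_j}$, where $a_j:=N-\deg r_{-,j}$.
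Likewise, its lowest order term at $T$ is a positive multiple of $(T-t)^{b_j}$,
where $b_j:=N-\deg r_{+,j}$.

Let $\Omega:=\operatorname{diag}\bigl(t^{a_j}(T-t)^{b_j}\bigr)$.
Then $\Omega^{-1}\nu_0$ is a polynomial vector that is positive at $0$ and at $T$.
Also,
\[
 \mathcal Lf:=\Omega^{-1}R_Z(-D)^\top\bigl[t^{N'}(T-t)^{N'}f\bigr]
\]
is a differential operator with polynomial coefficients.
We claim that
\begin{equation}
 \Omega^{-1}\nu_0+\mathcal Lf\succ0\ \text{ on }[0,T]
 \quad\text{for some smooth }f.
 \label{eq:claim}
\end{equation}

Otherwise, separation gives a nonzero vector measure $\mu\succeq0$ on $[0,T]$ that
annihilates the range of $\mathcal L$ and satisfies
$\int(\Omega^{-1}\nu_0)^\top\dd\mu\le0$.
Testing with functions $f$ supported in $(0,T)$ shows that $\zeta:=\Omega^{-1}\mu$
solves $R_Z(D)\zeta=0$ on $(0,T)$ in the sense of distributions.
Mollification at scale $\epsilon$ gives a smooth nonnegative solution on
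$(\epsilon,T-\epsilon)$, which is $\dot y_Z$ for a smooth trajectory.
For small $\epsilon$, the horizon $T-4\epsilon$ is noncritical and has the same
frozen set $Z$. By Proposition~\ref{prop:frozen}(i), the mollified solution
vanishes on $[2\epsilon,T-2\epsilon]$.
Letting $\epsilon\to0$, we find that $\mu$ is supported on $\{0,T\}$.
Then $\int(\Omega^{-1}\nu_0)^\top\dd\mu>0$, a contradiction.

Condition~\eqref{eq:claim} is open in the $C^d$ norm, so $f$ can be taken to be a
polynomial with rational coefficients. Put $\phi:=\phi_0+t^{N'}(T-t)^{N'}f$.
In the rational case, Gordan's theorem over $\mathbb Q(s)$ gives rational $c_\pm$,
and $\phi_0$ can then be chosen rational.
\end{proof}

\begin{cor}
There is an algorithm that, given rational $A$, $B$ and $C$, decides which $T_j$
are finite and computes these to any prescribed accuracy.
Given also a rational noncritical $T$, it finds $Z_T$.
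\end{cor}

\begin{proof}
The existence of a mode is a sentence about real polynomial equations and
inequalities, and it is decidable by Tarski's theorem.
So Theorem~\ref{thm:modes} determines which $T_j$ are finite.

Now run two searches in parallel over all subsets $Z$ and all rational $T>0$.
The first looks for a rational $\phi$ that is divisible as in
Theorem~\ref{thm:cert} and satisfies~\eqref{eq:cert}, which Sturm's theorem can
check. Success proves $Z\subseteq Z_T$; we regard $Z=\emptyset$ as a success.
The second looks for a rational initial state and a rational polynomial input of
the reduced system on $L(Z)$ such that $\dot y_j>0$ on $[0,T]$ for all $j\notin Z$.
If these strict inequalities hold, interval arithmetic verifies them in finite
time. Success proves $Z_T\subseteq Z$.

For each rational noncritical $T$, both searches succeed with $Z=Z_T$, by
Theorem~\ref{thm:cert} and by rational approximation in~\eqref{eq:slater}.
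Such horizons are dense, so we obtain upper and lower bounds that converge to each
finite $T_j$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{A plant with one critical horizon}
Consider the plant $1/(s^2(s^2+1))$ used in~\cite{NM}, and denote its output
by~$f$. We ask for an increasing concave curve generated by a nonnegative input.
This is Problem~\ref{prob:spline} with the three outputs
$y=(f,\,-\dot f,\,\dddot f+\dot f)$. The derivatives $z:=\dot y$ are related by
\[
 \dot z_1+z_2=0,\qquad\ddot z_2+z_2+z_3=0 .
\]
The set $\{1,2,3\}$ has the mode $\sigma=0$, $\zeta=(1,0,0)$.
The set $\{2,3\}$ has none, since $R_{\{2,3\}}(s)=[\,s^2+1~~1\,]$.
Thus $T_1=\infty$, while $T_2$ and $T_3$ are finite.

For $T<\pi$, take $z_2=\cos\omega(t-T/2)$ with $1<\omega<\pi/T$, and take $z_1(0)$
large. Then $z\succ0$ on $[0,T]$. For $T>\pi$, the identity
\[
 z_2(t)+z_2(t+\pi)+\int_0^\pi z_3(t+r)\sin r\,\dd r=0\qquad(0\le t\le T-\pi)
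\]
forces $z_3\equiv0$ and $z_2=0$ on $[0,T-\pi]$, and hence $z_2\equiv0$.
So $\pi$ is the only critical horizon. Beyond it, the reduced system generates
straight lines.

\subsection{Failure at a critical horizon}
We show that the critical horizons cannot be included in
Theorem~\ref{thm:main}(ii), and that no choice of grids or of piecewise continuous
basis functions would extend Theorem~\ref{thm:rate} to them.

For $k\in\mathbb Z$, let $I_k:=[1-2^{-k},1-2^{-k-1})$, of length
$\ell_k:=2^{-k-1}$. Let $b_k$ be the $C^1$ function that vanishes to the left of
$I_{k-2}$ and whose second derivative is $1$, $-6$, $8$ on $I_{k-2}$, $I_{k-1}$,
$I_k$, and zero elsewhere. At the right ends of these three intervals,
$(b_k,\dot b_k)$ equals
\[
 (8\ell_k^2,\,4\ell_k),\qquad(4\ell_k^2,\,-8\ell_k),\qquad(0,0).
\]
So $b_k$ is a nonnegative quadratic B-spline.
For $j$ modulo $3$, put $g_j^\circ:=\sum_{k\equiv j}b_k$, and let $u_j^\circ$ be
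the indicator function of $\bigcup_{k\equiv j}I_k$.

Consider the following system with three inputs, where $\eta:=(g,\dot g)\in\re^6$:
\[
 \dot\kappa=0,\qquad\dot c=\kappa,\qquad\ddot g_j=8u_j-6u_{j-1}+u_{j-2}.
\]
Impose the constraints
\[
 0\le c\le\kappa,\quad u\succeq0,\quad\one^\top u=\kappa,\quad g\succeq0,\quad
 \|\eta-\kappa\eta^\circ(0)\|_\infty\le8c .
\]
These are finitely many homogeneous linear inequalities $z_i\ge0$ with rational
coefficients. Appending integrators $\dot y_i=z_i$ turns them into
$\dot y\succeq0$.

Let $T=1$. The choice $\kappa=1$, $c=t$, $g=g^\circ$, $u=u^\circ$ gives a monotone
trajectory $\xi^\circ$, since $\|\dot\eta^\circ\|_\infty\le8$ on $[0,1]$.
Conversely, consider any monotone trajectory. From $c(1)=c(0)+\kappa\le\kappa$ we
get $c(0)=0$, and so $\eta(0)=\kappa\eta^\circ(0)$.
If $\kappa=0$, then $u=0$ and $y$ is constant. Otherwise, scale to $\kappa=1$.
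Suppose that $\eta=\eta^\circ$ at the left end of $I_k$, and let $j\equiv k$.
Since $\ddot g_j\le8=\ddot g_j^\circ$ on $I_k$, we have $g_j\le0$ at the right end
of $I_k$, with equality only if $u_j=1$ almost everywhere on $I_k$.
Equality is required by $g\succeq0$. By induction on $k$, we get $u=u^\circ$.

Thus every monotone trajectory on $[0,1]$ with nonconstant output has an input
with infinitely many jumps. For $T>1$ we must have $\kappa=0$, so $T=1$ is
critical.

Now take $t_1=1/2$, $t_2=1$, $\alpha_1=0$, $\alpha_2=\one$ and $w_1=w_2=1$.
The best monotone curve with a piecewise continuous input is the constant
$y=\one/2$. The derivative of $J$ at this curve in the direction $\xi^\circ$ is
\[
 -\one^\top\bigl(y^\circ(1)-y^\circ(1/2)\bigr)<0 .
\]
Hence there is a positive gap between the optimal cost and the costs of all
monotone trajectories with piecewise continuous inputs.

\section{Conclusion}
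\label{sec:conclusion}

For a linear time-invariant system with $n$ states, a free initial state and a
time-invariant convex constraint, relative strict feasibility holds at every
feasible horizon with at most $\lceil n/2\rceil$ exceptions.
For monotonicity there are at most $\lfloor n/2\rfloor$ exceptions, and they are
computable for rational systems. At all other horizons, the MIMO monotone
smoothing spline with two or more data points is approximated by finite quadratic
programs, with guaranteed monotonicity and a cost error of $O(h)$.
We have not estimated how the error constant behaves as $T$ approaches a critical
horizon, nor the running time of the algorithm in Section~\ref{sec:computing}.

\end{document}
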